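# Load-Side Control with Delay: Order-Optimal Compensation of Arbitrarily Many Unknown Sinusoids

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much unknown power variation can be compensated by load-side frequency control in a linearized lossless multi-area network. Wang, Mei, Liu, Low and Yang model the variation by a known number of unknown sinusoids plus a residual, and prove semi-global convergence under a large feedback gain. We show that the number of sinusoids need not matter.

Suppose that each area can reconstruct its imbalance after a delay $\tau$ and can store its whole past. An explicit recursion then keeps the $L_2$ norm of the compensation error below $4\sqrt\tau\,\mathcal A+\frac{2}{\sqrt3}\|w\|$ on every horizon. Here $\mathcal A$ is the sum of the amplitudes of finitely or countably many sinusoids, and $w$ is the residual. The recursion is told nothing about either. The gain on $w$ can be lowered to any $\gamma>1$, with a coefficient of order $\gamma/\sqrt{\gamma^2-1}$ in place of $4$.

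We prove that no deterministic controller with this delay has such a bound with $\gamma\le1$. For $\gamma>1$, none improves our coefficient by more than a factor $4.2$, even if the variation is known to be a single step of unknown height. With exact inertia and damping and a square-integrable residual, the closed loop converges globally for every nonnegative droop gain. A small-gain condition covers parameter errors. If the memory is limited to $N\tau$, the optimal worst-case root-mean-square error without residual is of order $\mathcal A/\sqrt N$.

## 1. Introduction

### 1.1 Background

Renewable generation makes the power imbalance of a grid fluctuate persistently, so a controller designed for step changes leaves a persistent frequency error. Wang et al. (2018) split the imbalance into a forecast, a few sinusoids with unknown parameters, and a residual. A consensus loop dispatches the forecast, an adaptive internal model cancels the sinusoids, and an $L_2$-gain estimate accounts for the residual.

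In this design, an area with $s$ sinusoids uses $3s+3$ controller states. Any further sinusoid is part of the residual, where it has infinite energy. Measured wind power does not come with a value of $s$. We therefore ask how far the model can be enlarged while the total error energy stays finite, and what the enlargement must cost.

### 1.2 Related Work

Earlier work falls into two groups: regulation and prediction.

In the first group, Trip et al. (2016) regulate frequency under a known exosystem. Adaptive internal models handle unknown frequencies when the order of the exosystem, or a bound on it, is given (Serrani et al., 2001; Marino and Tomei, 2007; Wang et al., 2018). Li and Weiss (2026) remove the order bound by identifying the number of frequencies from noisy data. Their guarantees are asymptotic and hold for each fixed signal with finitely many frequencies in a known band.

In the second group, Ostrovskii (2024) estimates signals that obey an unknown recurrence, with risk bounds that grow with its order. Bhaskar et al. (2013) measure complexity by the sum of the amplitudes, as we do, but for noncausal denoising. For the different problem of predicting input-driven linear systems, Marsden and Hazan (2026) and Ran-Milo et al. (2026) obtain cumulative errors polylogarithmic in the horizon.

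The closest inequality to ours comes from running the exponentiated gradient algorithm of Kivinen and Warmuth (1997) on a frequency grid. It does not involve the number of sinusoids. However, the grid must be refined with the horizon $T$, which leaves a term of order $\mathcal A^2\log T$ in the squared error. For positive definite sequences, a horizon-free bound can be read off from the Levinson–Szegő recursion (see Simon, 2005). Arbitrary phases or a residual destroy that positivity.

In short, we know of no earlier bound on the total error that allows arbitrary phases and a residual and is independent of both the horizon and the number of sinusoids.

### 1.3 Contribution

We prove such a bound and show that it is optimal up to an absolute constant.

- **Construction.** A compensator with delay $\tau$ and growing memory has error norm at most $\sqrt\tau\mathcal A/(c(1-c))+\|w\|/\sqrt{1-c^2}$, where $c\in(0,\frac12]$ is its only parameter (Theorem 2). It needs no order, frequency band, frequency separation or amplitude bound.
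- **Closed loop.** With exact parameters and a square-integrable residual, the linearized network returns to nominal frequency and dispatches the forecast optimally, from every initial state and without a gain condition (Theorem 3). Parameter errors are allowed under an explicit condition (Theorem 4).
- **Limits.** Among deterministic compensators with the same delay and residual gain, our amplitude coefficient is within a factor $4.2$ of the best possible for one step (Theorem 5). Neither $L_2$ nor the $\ell_1$ norm of the amplitudes can be improved on the $L_p$ and $\ell_r$ scales (Theorem 7). The cost of finite memory is determined up to a constant (Theorem 8).

The rotation inside our recursion is classical. It underlies the Rudin–Shapiro polynomials (Rudin, 1959), the constructions of bounded analytic functions by Clunie (1965) and Fournier (1974), and the $SU(2)$ nonlinear Fourier transform (see Alexis et al., 2024). What we add is to use one polynomial of the pair as a prediction filter, to drive the rotations by its own errors, and to normalize so that no scale has to be known. The consensus loop is that of Trip et al. (2016) and Wang et al. (2018).

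The improvement has a price. Unlike the controller of Wang et al., ours is infinite-dimensional. It also uses an inertia estimate and the delayed rate of change of frequency, unless the injection is metered directly.

### 1.4 Organization

Section 2 states the problem and Section 3 gives the controller. Section 4 proves the error bound and convergence. Section 5 treats parameter errors. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Problem Formulation

### 2.1 Model of Power Network

We use the model of Wang et al. (2018). For $n$ areas it reads

$$
\dot\theta=\omega,\qquad M\dot\omega=P^{in}-P^l-D\omega-Y\theta . \tag{1}
$$

The vectors $\theta,\omega,P^{in},P^l$ collect the angles, frequency deviations, uncontrollable injections and controllable loads. The inertia and damping matrices $M,D$ are positive and diagonal. The matrix $Y$ is the weighted Laplacian of the tie-line graph, and $L$ will denote the Laplacian of the communication graph. Both graphs are undirected and connected.

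We write $|\cdot|$ for the Euclidean norm and $\|x\|_T=(\int_0^T|x|^2dt)^{1/2}$. The space $L_{2e}$ consists of the signals for which this is finite for all $T<\infty$.

### 2.2 Model of Power Imbalance

The injection in area $j$ is $P^{in}_j=\overline P_j+q_j+w_j$. The forecast $\overline P_j$ is a known constant, and the residual $w_j\in L_{2e}$ is arbitrary. The variation $q_j$ belongs to the class $\mathcal Q$ of signals

$$
q(t)=\sum_{l\ge0}\alpha_l\sin(a_lt+\phi_l),\qquad \sum_{l\ge0}|\alpha_l|<\infty , \tag{2}
$$

with real $\alpha_l,a_l,\phi_l$. A term with $a_l=0$ represents a forecast offset. The *total amplitude* $\mathcal A(q)$ is the infimum of $\sum_l|\alpha_l|$ over all representations (2).

The forecast should be shared so as to minimize $\sum_j\frac12\beta_j(P_j^l)^2$ subject to $\sum_jP_j^l=\sum_j\overline P_j$, where $\beta_j>0$. With $\Lambda=\operatorname{diag}(1/\beta_j)$, the minimizer is $\Lambda\mu^*$, where

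$$
\mu^*=\frac{\mathbf 1^T\overline P}{\mathbf 1^T\Lambda\mathbf 1}\,\mathbf 1 .
$$

The variation should be compensated locally.

### 2.3 Performance Index

A load that could copy the imbalance instantly would have no error, so we include a delay $\tau>0$.

**Definition 1.** A *compensator* is a map $\Pi:L_{2e}\to L_{2e}$ such that, for every $T\ge0$, the restriction of $\Pi y$ to $[0,T+\tau]$ is determined by the restriction of $y$ to $[0,T]$. It *achieves* $(K,\gamma)$, where $K,\gamma\in[0,\infty)$, if

$$
\|y-\Pi y\|_T\le K\sqrt\tau\,\mathcal A(q)+\gamma\|w\|_T \tag{3}
$$

for all $T>0$ and all $y=q+w$ with $q\in\mathcal Q$ and $w\in L_{2e}$.

Thus $K$ measures the cost of learning the variation, and $\gamma$ is the $L_2$ gain from the residual. We address three questions.

- **Q1:** Can (3) be achieved at all?
- **Q2:** Does it restore the frequency of the network?
- **Q3:** How small can $K$ and $\gamma$ be?

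**Remark 1 (Generality).** Definition 1 requires no linearity, continuity or time invariance. Fix the initial state and the other imbalances. All network measurements are then causal functions of the unknown imbalance $y$ of one area. Hence any deterministic command computed from measurements at least $\tau$ old is a compensator.

## 3. Controller Design

### 3.1 Predictor for a Sequence

For a real polynomial $P(z)=\sum_ip_iz^i$ and a real sequence $y$, put

$$
\langle P,y\rangle=\sum_ip_iy_i,\qquad |P|_2^2=\sum_ip_i^2 .
$$

Fix $c\in(0,\frac12]$. Starting from $\sigma_0=0$ and the polynomials $F_0=H_0=0$, compute

$$
v_k=\langle F_k,y\rangle,\qquad e_k=y_k-v_k,\qquad \sigma_{k+1}=\sqrt{\sigma_k^2+e_k^2}, \tag{4a}
$$

$$
\sigma_{k+1}F_{k+1}=z\,(\sigma_kF_k+c\,e_kH_k), \tag{4b}
$$

$$
\sigma_{k+1}H_{k+1}=\sigma_kH_k+c\,e_k\,(z^k-F_k). \tag{4c}
$$

If $\sigma_{k+1}=0$, set $F_{k+1}=H_{k+1}=0$.

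By induction, $F_k$ and $H_k$ have degree less than $k$. Hence $v_k$ depends only on $y_0,\dots,y_{k-1}$, and step $k$ takes $O(k)$ operations. The polynomial $F_k$ is the prediction filter, and $\sigma_k^2$ is the accumulated squared error. The polynomial $H_k$ will certify that a large error can only come from a large signal.

### 3.2 Controller for the Network

Let $y\in L_{2e}$. For each $t_0\in[0,\tau)$, run (4) on the sequence $y_k=y(t_0+k\tau)$ and set

$$
(\Pi_cy)(t_0+k\tau)=v_k .
$$

Let $\hat M,\hat D$ be positive diagonal estimates of $M,D$, and let $d=\operatorname{diag}(d_j)\ge0$ be the droop gains. The controller is

$$
P^l=\Lambda\mu+d\omega+v,\qquad \dot\mu=-L\mu+\Lambda\omega, \tag{5a}
$$

$$
v_j=\Pi_cy_j,\qquad y=\hat M\dot\omega+\hat D\omega+Y\theta+P^l-\overline P . \tag{5b}
$$

From here on, the subscript $j$ denotes an area. The signal $y_j$ is local, because $(Y\theta)_j$ is the net tie-line outflow of area $j$. It is needed only after the delay $\tau$. The droop and consensus terms act without delay, as in Wang et al. (2018).

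### 3.3 Closed-loop Dynamics

The entries of $\overline P-\Lambda\mu^*$ sum to zero, so $Y\theta^*=\overline P-\Lambda\mu^*$ has a solution. Put $\tilde\theta=\theta-\theta^*$, taken modulo $\mathbf 1$, and put $\tilde\mu=\mu-\mu^*$ and $e=y-v$. Then (5) gives

$$
\dot{\tilde\theta}=\omega,\qquad
\hat M\dot\omega=e-(\hat D+d)\omega-Y\tilde\theta-\Lambda\tilde\mu,\qquad
\dot{\tilde\mu}=-L\tilde\mu+\Lambda\omega . \tag{6}
$$

With $\Delta M=\hat M-M$ and $\Delta D=\hat D-D$, the plant (1) gives

$$
y=q+w+\Delta M\dot\omega+\Delta D\omega . \tag{7}
$$

## 4. Error Bound and Convergence

### 4.1 Compensation Error

The recursion has three invariants.

**Lemma 1.** For every real sequence $y$ and every $k\ge0$:

1. $\langle H_k,y\rangle=c\,\sigma_k$.
2. $|z^k-F_k(z)|^2+|H_k(z)|^2\le(1-c)^{-2}$ whenever $|z|=1$.
3. $|F_k|_2^2+|H_k|_2^2\le c^2/(1-c^2)$.

*Proof.* If $\sigma_k=0$, then $F_k=H_k=0$ and all three assertions hold. Assume that they hold at $k$ and that $\sigma_{k+1}>0$. Define

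$$
E_k=z^k-F_k,\qquad
R_k=\begin{bmatrix}\sigma_k&-ce_k\\ ce_k&\sigma_k\end{bmatrix},\qquad
r_k=\sqrt{\sigma_k^2+c^2e_k^2}.
$$

Both $R_k$ and $R_k^T$ multiply the norm of every vector in $\mathbb C^2$ by $r_k$.

*Assertion 1.* By (4a), $\langle E_k,y\rangle=e_k$. So (4c) gives

$$
\sigma_{k+1}\langle H_{k+1},y\rangle=c\sigma_k^2+ce_k^2=c\sigma_{k+1}^2 .
$$

*Assertion 2.* Equations (4b) and (4c) can be written as

$$
\sigma_{k+1}\begin{bmatrix}z^{-1}E_{k+1}\\H_{k+1}\end{bmatrix}
=R_k\begin{bmatrix}E_k\\H_k\end{bmatrix}
+(\sigma_{k+1}-\sigma_k)\begin{bmatrix}z^k\\0\end{bmatrix}. \tag{8}
$$

Since $(\sigma_k,ce_k)=c(\sigma_k,e_k)+(1-c)(\sigma_k,0)$, the triangle inequality gives $r_k\le c\sigma_{k+1}+(1-c)\sigma_k$. For $|z|=1$, the norm of the right side of (8) is therefore at most

$$
\frac{c\sigma_{k+1}+(1-c)\sigma_k}{1-c}+\sigma_{k+1}-\sigma_k=\frac{\sigma_{k+1}}{1-c}.
$$

*Assertion 3.* The same two equations also read

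$$
\sigma_{k+1}\begin{bmatrix}z^{-1}F_{k+1}\\H_{k+1}\end{bmatrix}
=R_k^T\begin{bmatrix}F_k\\H_k\end{bmatrix}
+\begin{bmatrix}0\\ce_kz^k\end{bmatrix}.
$$

The first term on the right has degree less than $k$, so the coefficient vectors of the two terms are orthogonal. Hence

$$
\sigma_{k+1}^2\left(|F_{k+1}|_2^2+|H_{k+1}|_2^2\right)
\le\frac{c^2(\sigma_k^2+c^2e_k^2)}{1-c^2}+c^2e_k^2
=\frac{c^2\sigma_{k+1}^2}{1-c^2}.\qquad\square
$$

The next theorem answers Q1.

**Theorem 2.** The map $\Pi_c$ is a compensator and achieves

$$
K_c=\frac1{c(1-c)},\qquad \gamma_c=\frac1{\sqrt{1-c^2}} .
$$

In particular, $\Pi_{1/2}$ achieves $(4,\,2/\sqrt3)$.

*Proof.* Each $v_k$ is a Borel function of $y_0,\dots,y_{k-1}$. By assertion 3,

$$
v_k^2\le\frac{c^2}{1-c^2}\sum_{i<k}y_i^2 .
$$

Thus $\Pi_c$ maps $L_{2e}$ into itself and has the required delay.

Let $y=q+w$. Fix $t_0\in[0,\tau)$, and let $k=k(t_0)$ be the number of points $t_0+i\tau$ in $[0,T]$. In the pairings below, signals are sampled at these points. Since $H_k$ has real coefficients,

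$$
\langle H_k,q\rangle=\sum_l\alpha_l\operatorname{Im}\!\left(\mathrm e^{\mathrm i(a_lt_0+\phi_l)}H_k(\mathrm e^{\mathrm ia_l\tau})\right).
$$

By assertion 2, $|\langle H_k,q\rangle|\le\mathcal A(q)/(1-c)$. By assertion 3 and the Cauchy–Schwarz inequality,

$$
|\langle H_k,w\rangle|\le c\gamma_c\Big(\sum_{i<k}w(t_0+i\tau)^2\Big)^{1/2}.
$$

By assertion 1, the two pairings add up to $c\sigma_k$. Therefore

$$
\sigma_k\le K_c\,\mathcal A(q)+\gamma_c\Big(\sum_{i<k}w(t_0+i\tau)^2\Big)^{1/2}.
$$

Now take the $L_2$ norm over $t_0\in[0,\tau)$. The left side becomes $\|y-\Pi_cy\|_T$, and Minkowski's inequality gives (3). $\square$

**Remark 2 (Choice of decomposition).** The compensator does not depend on how $y$ is split into $q$ and $w$. So (3) holds for the best split on each horizon, and the designer need not decide which components are dominant.

**Remark 3 (Damped oscillations).** By the maximum principle, $|H_k|\le1/(1-c)$ on the closed unit disc. The same proof therefore allows each term of (2) to carry a factor $\mathrm e^{-\lambda_lt}$ with unknown $\lambda_l\ge0$.

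### 4.2 Global Convergence

Define

$$
\kappa=\min_j(\hat D_j+d_j),\qquad
\overline{\mathcal A}=\Big(\sum_j\mathcal A(q_j)^2\Big)^{1/2},\qquad
W=\tfrac12\big(\omega^T\hat M\omega+\tilde\theta^TY\tilde\theta+|\tilde\mu|^2\big),
$$

and let $W_0$ be the initial value of $W$. The following theorem answers Q2.

**Theorem 3.** Let $\hat M=M$, $\hat D=D$ and $d\ge0$. From every initial value of $(\theta,\omega,\mu)$, the closed loop (1), (5) has a unique solution on $[0,\infty)$. For all $T$,

$$
\|e_j\|_T\le K_c\sqrt\tau\,\mathcal A(q_j)+\gamma_c\|w_j\|_T, \tag{9}
$$

$$
\|\omega\|_T\le\frac{K_c\sqrt\tau\,\overline{\mathcal A}+\gamma_c\|w\|_T}{\kappa}+\sqrt{\frac{W_0}{\kappa}} . \tag{10}
$$

If $w\in L_2(0,\infty)$, then $\omega\to0$, $\mu\to\mu^*$, $\tilde\theta\to0$, and $P^l-\Lambda\mu^*-q\in L_2(0,\infty)$.

*Proof.* On each interval $[k\tau,(k+1)\tau)$, the signal $v$ is square integrable and determined by earlier data. The remaining equations form a linear differential system. Existence and uniqueness follow interval by interval, whatever the estimates $\hat M,\hat D$ are.

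By (7), $y=q+w$, so (9) is Theorem 2. Along (6),

$$
\dot W=-\omega^T(\hat D+d)\omega-\tilde\mu^TL\tilde\mu+\omega^Te .
$$

Integration gives $\kappa\|\omega\|_T^2\le W_0+\|\omega\|_T\|e\|_T$, and hence

$$
\|\omega\|_T\le\|e\|_T/\kappa+\sqrt{W_0/\kappa}. \tag{11}
$$

Together with (9), this proves (10).

Next consider (6) with $e=0$. The function $W$ is positive definite. On a trajectory with $\dot W\equiv0$, we have $\omega=0$, $\tilde\mu=m\mathbf 1$ for a scalar $m$, and $Y\tilde\theta+m\Lambda\mathbf 1=0$. Multiplying the last equation by $\mathbf 1^T$ gives $m=0$, and then $\tilde\theta=0$. By LaSalle's principle, the linear system (6) is exponentially stable.

If $w\in L_2$, then $e\in L_2$ by (9). The state of (6) therefore lies in $L_2$ and tends to zero. Finally,

$$
P^l-\Lambda\mu^*-q=\Lambda\tilde\mu+d\omega+w-e\in L_2.\qquad\square
$$

## 5. Robustness Analysis

We now allow errors in both inertia and damping. With $\|\cdot\|$ denoting the spectral norm of a matrix, put

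$$
\rho=\max_j\frac{|\Delta M_j|}{\hat M_j},\qquad
\delta=\max_j|\Delta D_j|,\qquad
\chi=\sqrt{\|\hat M\|\,(\|Y\|+\|\Lambda\|^2)} .
$$

**A1:** The number $\ell=\rho+(\rho\chi+\delta)/\kappa$ satisfies $\gamma_c\ell<1$.

If $\hat M_j>M_j/2$ for all $j$, then $\rho<1$. In that case A1 is met by taking $c$ small and then $d$ large, independently of the imbalance and the initial state.

With exact inertia, A1 reduces to $\kappa>\gamma_c\delta$, which is linear in the damping error. The corresponding sufficient condition of Wang et al. (2018, Assumption A2) grows like the sixth power of that error.

**Theorem 4.** Assume A1. There is a constant $C$, depending only on the network and controller parameters, such that

$$
\|e\|_T\le\frac{K_c\sqrt\tau\,\overline{\mathcal A}+\gamma_c\|w\|_T+\gamma_cC\sqrt{W_0}}{1-\gamma_c\ell} \tag{12}
$$

for all $T$ and all initial states. Inequality (11) and the last sentence of Theorem 3 remain valid.

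*Proof.* On $[0,T]$ write $\omega=\omega^0+\omega^e$. Here $\omega^0$ is the free response of (6), and $\omega^e$ is the zero-state response to $e$ truncated at $T$. Exponential stability gives

$$
\|\Delta M\dot\omega^0+\Delta D\omega^0\|_T\le C\sqrt{W_0}.
$$

By (11), the $L_2(0,\infty)$ norm of $\omega^e$ is at most $\|e\|_T/\kappa$.

Let $f$ and $g$ be the Fourier transforms of the truncated $e$ and of $\omega^e$. At a frequency $\xi\ne0$,

$$
f=\Big(\mathrm i\xi\hat M+\hat D+d+\frac{S}{\mathrm i\xi}\Big)g,\qquad
S=Y+\Lambda\,\mathrm i\xi(\mathrm i\xi I+L)^{-1}\Lambda . \tag{13}
$$

Since $L$ is real symmetric, $\|S\|\le\|Y\|+\|\Lambda\|^2$.

Put $x=\mathrm i\xi\hat Mg$. The number $x^*(\hat D+d)g$ is purely imaginary, so

$$
\operatorname{Re}x^*f=|x|^2-\operatorname{Re}g^*\hat MSg\ge|x|^2-\chi^2|g|^2 .
$$

Thus $|x|\le|f|+\chi|g|$. Plancherel's theorem gives $\|\hat M\dot\omega^e\|_T\le(1+\chi/\kappa)\|e\|_T$, and therefore

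$$
\|\Delta M\dot\omega+\Delta D\omega\|_T\le C\sqrt{W_0}+\ell\|e\|_T .
$$

Apply Theorem 2 in each area, with the residual $w+\Delta M\dot\omega+\Delta D\omega$ from (7). Solving for $\|e\|_T$ gives (12).

If $w\in L_2$, then $e$, the state of (6), and $\dot\omega$ all lie in $L_2$. The conclusions follow as in Theorem 3, using $v-q=w-e+\Delta M\dot\omega+\Delta D\omega$. $\square$

## 6. Worst-Case Studies

This section answers Q3 with three families of test signals. In the proofs of Theorems 5, 7 and 8 we rescale time so that $\tau=1$.

### 6.1 A Step Followed by an Outlier

For $\gamma>1$ define

$$
c_\gamma=\frac{\sqrt{\gamma^2-1}}{\gamma},\qquad
\underline K(\gamma)=\max\Big\{1,\ \frac1{\sqrt6\,c_\gamma}\Big\}.
$$

**Theorem 5.**

1. Suppose that a compensator satisfies (3) for all constant $q$, all $w\in L_{2e}$ and all $T$. Then $\gamma>1$ and $K\ge\underline K(\gamma)$.
2. For every $\gamma>1$, the compensator $\Pi_c$ with $c=\min\{c_\gamma,\frac12\}$ achieves $(4.2\,\underline K(\gamma),\gamma)$ on the whole class $\mathcal Q$.

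The lower bound punishes a confident prediction with one large outlier. This device is familiar from online learning (see Cutkosky and Boahen, 2017).

*Proof.* Let $v$ be the response to $y\equiv1$, and let $\bar v_m$ be its mean on $[m,m+1]$.

For $x\in\mathbb R$, consider a signal equal to $1$ on $[0,m)$ and to $x$ afterwards. Because of the delay, its response agrees with $v$ on $[0,m+1]$. Treat this signal as a pure residual. Then (3) and Jensen's inequality give

$$
(x-\bar v_m)^2\le\gamma^2(m+x^2)\qquad\text{for all }x\in\mathbb R. \tag{14}
$$

On the other hand, (3) with $q\equiv1$ and $w=0$ gives

$$
\sum_{m\ge0}(1-\bar v_m)^2\le K^2. \tag{15}
$$

If $\gamma<1$, then (14) fails for large $x$. If $\gamma=1$, then (14) forces $\bar v_m=0$ for all $m$, contradicting (15). So $\varepsilon=\gamma^2-1$ is positive.

The discriminant condition for (14) is $\bar v_m^2\le\varepsilon(\gamma^2m-\bar v_m^2)$, which simplifies to $\bar v_m^2\le\varepsilon m$. By (15),

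$$
K^2\ge\sum_{m\ge0}h(m),\qquad h(u)=\max\{0,\,1-\sqrt{\varepsilon u}\}^2 .
$$

The first term gives $K\ge1$. Since $h$ is convex, the trapezoidal rule overestimates its integral, so

$$
K^2\ge\frac12+\int_0^\infty h(u)\,du=\frac12+\frac1{6\varepsilon}\ge\frac1{6c_\gamma^2}.
$$

This proves assertion 1.

For assertion 2, note that $\gamma_c\le\gamma$. The ratio $K_c/\underline K(\gamma)$ equals $\sqrt6/(1-c)$ for $c\le1/\sqrt6$, and it equals $1/(c(1-c))$ for $1/\sqrt6\le c\le\frac12$. Its maximum is $6/(\sqrt6-1)<4.2$. $\square$

Thus, at any prescribed residual gain, passing from one unknown constant to infinitely many unknown sinusoids raises the optimal $K$ by a factor of at most $4.2$.

The lower bound also applies to the frequency when the droop gain is large, which is the regime of Wang et al. (2018).

**Corollary 6.** Fix the network and an area $j$. Use (5a) with $d=d_0I$, set $\hat M=M$ and $\hat D=D$, and start at equilibrium. Let the only unknown imbalance be $y=q+w$ in area $j$.

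Suppose that, for a sequence $d_0\to\infty$, there are laws $y\mapsto v$ with delay $\tau$, possibly acting in all areas, such that

$$
\kappa\|\omega_j\|_T\le K\sqrt\tau\,\mathcal A(q)+\gamma\|w\|_T
$$

for all $q,w,T$, with $K$ and $\gamma$ independent of $d_0$. Then $\gamma>1$ and $K\ge\underline K(\gamma)$.

*Proof.* Let $G$ be the zero-state map from $e$ to $\omega$ in (6), and put $\Pi^{d_0}y=\kappa(Gv)_j$. This is a compensator because $G$ is causal. It satisfies

$$
y-\Pi^{d_0}y=\kappa\omega_j+(y-\kappa G_{jj}y).
$$

By (11), $\|\kappa G(\mathrm i\xi)\|\le1$. By (13), $\kappa G(\mathrm i\xi)\to I$ for each $\xi\neq0$. Dominated convergence then gives $\|y-\kappa G_{jj}y\|_T\to0$ for fixed $y$ and $T$.

Taking $q=0$ shows that $\Pi^{d_0}y$ is bounded in $L_2(0,T)$ for every $y$. Define $\Pi y$ as its weak limit along one fixed free ultrafilter. Weak limits preserve the delay property, and norms are weakly lower semicontinuous. So $\Pi$ is a compensator that achieves $(K,\gamma)$, and Theorem 5 applies. $\square$

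### 6.2 Many Small Sinusoids

The next result shows that the two norms in (3) cannot be improved.

**Theorem 7.** For every compensator $\Pi$:

1. If $1\le p<2$, then $\sup\{\|q-\Pi q\|_{L_p(0,\infty)}:\ \mathcal A(q)\le1\}=\infty$.
2. There is a sequence in $\mathcal Q$ along which $\|q-\Pi q\|_{L_2(0,\infty)}\ge\sqrt\tau/5$, while $\sup_t|q(t)|\to0$ and $\sum_l|\alpha_l|^r\to0$ for every $r>1$.

*Proof.* Fix $p\in[1,2]$ and an integer $m\ge2$. Let $q$ have period $m$, with

$$
q(t)=\pm\frac{\sin\pi(t-k)}{3\sqrt m}\quad\text{on }[k,k+1],\qquad k=0,\dots,m-1 .
$$

Choose the signs in order. The output on $[k,k+1]$ is fixed by the earlier signs. By the triangle inequality, one choice makes the $L_p$ error there at least the $L_p$ norm of $q$ there. Hence

$$
\|q-\Pi q\|_{L_p(0,m)}\ge\tfrac13\,m^{1/p-1/2}\,\|\sin\pi t\|_{L_p(0,1)} . \tag{16}
$$

The function $q$ is continuous and piecewise smooth. Let $b_l$, $l\in\mathbb Z$, be its Fourier coefficients, at the frequencies $\xi_l=2\pi l/m$. Parseval's identity and comparison with an integral give

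$$
\sum_l(1+\xi_l^2)|b_l|^2=\frac{1+\pi^2}{18m},\qquad
\sum_l\frac1{1+\xi_l^2}\le1+\frac m2\le m .
$$

By the Cauchy–Schwarz inequality, $\mathcal A(q)\le\sum_l|b_l|<1$. Letting $m\to\infty$ in (16) proves assertion 1.

For $p=2$, the right side of (16) is $1/(3\sqrt2)>1/5$. The peak of $q$ and each of its amplitudes are at most $m^{-1/2}$. Therefore $\sum_l|\alpha_l|^r\le m^{-(r-1)/2}\to0$, which proves assertion 2. $\square$

### 6.3 A Pulse Train and Finite Memory

Let $N\ge1$ be an integer. A compensator has *memory $N\tau$* if its output on any interval $[t_1,t_2]$ is determined by its input on $[t_1-N\tau,\,t_2-\tau]\cap[0,\infty)$. Write

$$
\operatorname{rms}(x)=\limsup_{T\to\infty}T^{-1/2}\|x\|_T .
$$

**Theorem 8.**

1. Restarting (4) after every $N+1$ samples gives a compensator with memory $N\tau$. For $y=q+w$, its error satisfies
$$
\operatorname{rms}(e)\le\frac{K_c\,\mathcal A(q)}{\sqrt{N+1}}+\gamma_c\operatorname{rms}(w).
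$$
2. For every compensator with memory $N\tau$ and every $A>0$, there is a $q$ with $\mathcal A(q)\le A$ for which, with $w=0$,
$$
\operatorname{rms}(e)\ge\frac{A}{\sqrt{3(N+1)}} .
$$

*Proof.* A time shift does not increase the total amplitude, so Theorem 2 applies to each run. The interval $[0,T)$ meets $m=\lceil T/(N+1)\rceil$ runs. Minkowski's inequality gives

$$
\|e\|_T\le K_c\sqrt m\,\mathcal A(q)+\gamma_c\|w\|_T ,
$$

which proves assertion 1.

For assertion 2, let $q$ have period $N+1$. Let it be a symmetric triangular pulse of height $A$ on $[0,1]$, and zero on $[1,N+1]$. A triangle is the autocorrelation of a rectangle. So the Fourier coefficients of $q$ about its peak are nonnegative and sum to $A$, which gives $\mathcal A(q)\le A$.

Each pulse is preceded by zero input throughout the memory window. On that pulse, the outputs for $q$ and $-q$ therefore coincide. By the parallelogram law, the two error energies there add up to at least $2A^2/3$. For one of the two signs, the mean-square error is thus at least $A^2/(3(N+1))$. $\square$

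In particular, no compensator with a finite memory window achieves (3). The examples in Theorems 7 and 8 use the full class $\mathcal Q$, including frequencies of order $1/\tau$ and above. Theorem 5 uses only constant variations, so it holds however low the frequencies are assumed to be.

## 7. Conclusion

For a load that learns its area's imbalance after a delay and can store its past, the cost of compensating unknown sinusoids is governed by their total amplitude.

1. **Variation.** The error energy is bounded independently of the number of sinusoids, their frequencies and the horizon.
2. **Residual.** Every gain $\gamma>1$ is achievable, and no other. The optimal amplitude coefficient is of order $\gamma/\sqrt{\gamma^2-1}$, as it is for a single step.
3. **Network.** In the linearized model with a square-integrable residual, convergence is global. This holds with exact parameters, and under A1 otherwise.

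The exact constant within the factor $4.2$ remains open. We also do not know whether a bound of the form (3) holds when the individual sinusoids switch on at unknown times.
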